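\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}

\title{\MakeUppercase{A five-node counterexample to asymptotic normality in
nonstationary network double autoregression}}
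\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the scalar first-order double autoregression, the quasi-maximum likelihood
estimator (QMLE) of the slopes remains asymptotically normal when stationarity
fails. This paper shows that the network double autoregression of Li and Wang
does not share this property. On a directed network with five nodes and Gaussian
innovations, and for an open set of explosive parameters, the limit is a
non-normal mixture governed by the arcsine law. At explicit parameter values, the
same mixture is a local asymptotic minimax lower bound for all estimators of the
autoregressive coefficient. At a point on the stationarity boundary, even a
$t$-ratio has a nonstandard limit. These examples come from a limit theorem for
every fixed network, stationary or not. The theorem assumes orders
$1\le p\le q$, positive volatility coefficients, fixed initial values, and
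innovations in a class of normal scale mixtures that contains the normal law and
$t_\nu$ for $\nu>4$. Under these assumptions the slopes are always
$\sqrt T$-consistent. They are asymptotically normal on every network with at
most four nodes, so the counterexample is as small as possible.
\end{abstract}

\section{Introduction}

For a linear autoregression, both the rate and the limit law of the least squares
estimator change when the series stops being stationary. Conditionally
heteroscedastic models can be much more forgiving. \citet{JR04} found that the
quasi-maximum likelihood estimator (QMLE) of the ARCH(1) coefficient is
asymptotically normal in the nonstationary case, and \citet{FZ12,FZ13} developed
this into a general theory for GARCH(1,1) models and their asymmetric versions.

The same robustness is a main attraction of the double autoregressive (DAR)
model. Its stationary theory needs at most a fractional moment of the data
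\citep{Ling04,Ling07}. For the first-order model, \citet{LL08} and \citet{CLL14}
proved that the two slopes remain asymptotically normal without stationarity,
although the volatility intercept is lost in the explosive case. \citet{BHL09}
obtained a parallel result for the random coefficient autoregression. The
multivariate theory of \citet{NR14}, \citet{ZZLL17} and \citet{LZ24} concerns
stationary processes.

Network models describe many series with a few shared coefficients
\citep{ZPLLW17,ZLPW20}. \citet{LW24} introduced the network double autoregression
(NDAR). Their Theorem 3.1 states that, on a fixed network, the QMLE is
asymptotically normal if the process is strictly stationary and ergodic with a
fractional moment. The volatility controls every regressor in the score, just as
in the scalar model. It is therefore natural to expect that the stationarity
assumption can simply be deleted.

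This paper determines how far that expectation is correct. We work with orders
$1\le p\le q$, positive volatility coefficients, fixed initial values and a class
of normal scale mixtures. These include all the orders and innovation laws
simulated by Li and Wang. In this setting stationarity is never needed for the
$\sqrt T$ rate of the slopes. Nor is it needed for normality on undirected
networks, on strongly connected networks, or on networks with at most four nodes.
With five nodes, normality fails on an open set of parameters.

The reason for the failure is that the coefficients are shared. Two communities
of the same shape have the same growth rate at every parameter value. When they
explode, the logarithm of the ratio of their sizes behaves like a driftless
random walk. A node that follows both sees only the one that is currently larger,
and the information in its observations depends on which one that is. The average
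information therefore converges to a function of an arcsine variable.
Studentizing removes this randomness in our explosive example, but it does not do
so on the stationarity boundary.

To our knowledge, neither the limit theorem for the QMLE nor these examples have
appeared before. Several of the tools have. The random coefficient representation
is the device of \citet{Ling07}. The link between invariant measures and Lyapunov
exponents is due to \citet{FK83}. Non-Gaussian fluctuations of reducible random
matrix products are noted by \citet{BQ16}, and the Brownian functionals in
\eqref{eq:Z} are of the type introduced for queues in series by \citet{GW91}.

Section 2 describes the model and its growth. Section 3 gives the limit law of
the QMLE. Section 4 contains the counterexamples and the lower bound, and Section
5 lists what remains open. All proofs are in the appendix.

\section{Network double autoregression}

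\subsection{Model and notation}

Let $A=(a_{ij})$ be a fixed $N\times N$ matrix of zeros and ones with $a_{ii}=0$
and $n_i=\sum_ja_{ij}\ge1$. We say that $i$ follows $j$ when $a_{ij}=1$. Put
$w_{ij}=a_{ij}/n_i$, $\bw_i=(w_{i1},\dots,w_{iN})'$ and $x_{it}=y_{it}^2$, and
let $\by_t$ and $\bx_t$ collect the $y_{it}$ and the $x_{it}$. The NDAR$(p,q)$
model of \citet{LW24} is
\begin{equation}\label{eq:model}
y_{it}=\bz_{1it}'\mu+\eta_{it}\sqrt{h_{it}(\sigma)},\qquad
h_{it}(\sigma)=\bz_{2it}'\sigma,\qquad t\ge1,
\end{equation}
where
\begin{align*}
\bz_{1it}&=(\bw_i'\by_{t-1},\dots,\bw_i'\by_{t-p},y_{i,t-1},\dots,y_{i,t-q})',\\
\bz_{2it}&=(1,\bw_i'\bx_{t-1},\dots,\bw_i'\bx_{t-p},x_{i,t-1},\dots,x_{i,t-q})',
\end{align*}
$\mu=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$ and
$\sigma=(\omega,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)'$. The parameter
$\theta=(\mu',\sigma')'$ has true value $\theta_0$. Its components other than
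$\omega$ are called slopes.

\begin{assumption}\label{as:par}
The orders satisfy $1\le p\le q$, and $\by_0,\dots,\by_{1-q}$ are nonrandom. The
parameter space $\Theta$ is a compact rectangle on which all components of
$\sigma$ are positive, and $\theta_0$ lies in its interior.
\end{assumption}

\begin{assumption}\label{as:eta}
The $\eta_{it}$ are independent copies of $Rg$, where $g$ is standard normal,
$R>0$ is independent of $g$, $ER^2=1$, $ER^4<\infty$, and $ER^{-a}<\infty$ for
some $a>0$.
\end{assumption}

Assumption \ref{as:eta} holds for the normal law and for the standardized $t_\nu$
law with $\nu>4$. It allows us to generate the process, at $\theta=\theta_0$, by
\begin{equation}\label{eq:rc}
\begin{split}
y_{it}=\bz_{1it}'\mu+R_{it}\Bigl(\sqrt\omega\,g_{it}
&+\sum_{r=1}^p\sum_{j\ne i}\sqrt{\phi_rw_{ij}}\,g_{itjr}\,y_{j,t-r}\\
&+\sum_{r=1}^q\sqrt{\psi_r}\,g_{itir}\,y_{i,t-r}\Bigr),
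\end{split}
\end{equation}
with independent copies of $R$ and $g$. Indeed, let $\F_t$ be generated by these
variables up to time $t$. Given $\F_{t-1}$, the bracket is
$\N(0,h_{it}(\sigma_0))$, so \eqref{eq:rc} has the same law as \eqref{eq:model}.
With $Y_t=(1,\by_t',\dots,\by_{t-q+1}')'$, it reads $Y_t=M_tY_{t-1}$ for i.i.d.\
matrices $M_t$. Write $\Pi(t,s)=M_t\cdots M_{s+1}$.

\subsection{Growth rates and drivers}

A \emph{class} is a strongly connected component of the network. We add one more
class, the \emph{ground} $0$, which owns the constant coordinate of $Y_t$. Write
$D\preceq C$ if $D=0$, or $D=C$, or a chain of following relations leads from $C$
to $D$. Write $D\prec C$ if in addition $D\ne C$. A class $C\ne0$ is
\emph{closed} if the only $D\prec C$ is the ground. A closed class has at least
two nodes, and for every $C\neq0$ there is a closed $D\preceq C$. Let $C(i)$ be
the class of node $i$, and let $[D,i]$ be the union of the classes $C$ with
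$D\preceq C\preceq C(i)$.

For a union $\U$ of classes, a superscript $\U$ denotes the subvector or
principal submatrix on the coordinates of $\U$, with all lags included. The
\emph{direction chain} on $\U$ is the Markov chain
$\bu\mapsto M_t^\U\bu/\|M_t^\U\bu\|$ on the unit sphere of $\R^\U$. If $\U$
contains the ground, we keep only the half of the sphere where the ground
coordinate is nonnegative. The matrices $M_t$ are block triangular with diagonal
blocks $M_t^C$. Define
\[
\gamma_C=\lim_{t\to\infty}t^{-1}E\log\|\Pi^C(t,0)\|,\qquad
\bar\gamma_C=\max_{D\preceq C}\gamma_D ,
\]
so that $\gamma_0=0$. A class is \emph{leading} if $\gamma_C=\bar\gamma_C$. The
\emph{drivers} of node $i$ are the $\preceq$-maximal elements of
\[
\{D:\ D\preceq C(i),\ \gamma_D=\bar\gamma_{C(i)}\}.
\]
Drivers are leading. If $\gamma_C<0$ for all $C\ne0$, the model has a strictly
stationary ergodic solution \citep{BP92}, and the ground is the only driver of
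every node.

Let $B=(B_C)$ be independent standard Brownian motions indexed by the leading
classes $C\ne0$, and let $\varsigma_C$ be as in Proposition \ref{prop}(i) below.
Put $Z_0=0$. For leading $C\neq0$ and $0\le s\le1$, define recursively
\begin{equation}\label{eq:Z}
Z_C(s)=\varsigma_CB_C(s)\ \vee\max_{D\prec C:\,\gamma_D=\gamma_C}\
\max_{0\le r\le s}\bigl\{Z_D(r)+\varsigma_CB_C(s)-\varsigma_CB_C(r)\bigr\}.
\end{equation}
The process $Z_C$ describes the fluctuations of order $\sqrt T$ in
$\log\|Y^C_{\lfloor Ts\rfloor}\|$.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:par} and \ref{as:eta} hold.

(i) For $C\ne0$, $t^{-1/2}\{\log\|\Pi^C(t,0)\|-\gamma_Ct\}\to_d
\N(0,\varsigma_C^2)$ with $\varsigma_C>0$.

(ii) If $D$ is a driver of $i$, the direction chain on $[D,i]$ has exactly one
invariant law $\nu_{iD}$ carried by $\{\bu^D\ne0\}$. This law is equivalent to
the uniform law.

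(iii) If $C\ne D$ are leading and $\gamma_C=\gamma_D$, then
$P\{Z_C(s)=Z_D(s)\}=0$ for each $s>0$.
\end{proposition}

By (iii), almost surely and for almost every $s$, exactly one driver of $i$
maximizes $Z_D(s)$. We denote it by $D_i(s)$.

\section{Model estimation}

\subsection{Quasi-maximum likelihood estimation}

The QMLE $\hat\theta=(\hat\mu',\hat\sigma')'$ maximizes over $\Theta$ the function
\[
F_T(\theta)=-\frac12\sum_{t=1}^T\sum_{i=1}^N\Bigl\{\log h_{it}(\sigma)
+\frac{(y_{it}-\bz_{1it}'\mu)^2}{h_{it}(\sigma)}\Bigr\}.
\]
We use the sample version of the covariance estimator of \citet{LW24}, omitting
their factor $N^{-1}$. Let $\hat\kappa_3$ and $\hat\kappa_4$ be the third and
fourth sample moments of the standardized residuals, and put
\[
\Gamma_{it}(\sigma)=\begin{pmatrix}\bz_{1it}/\sqrt{h_{it}(\sigma)}&0\\
0&\bz_{2it}/\{\sqrt2h_{it}(\sigma)\}\end{pmatrix},\qquad
\hat\Xi=\begin{pmatrix}1&\hat\kappa_3/\sqrt2\\
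\hat\kappa_3/\sqrt2&(\hat\kappa_4-1)/2\end{pmatrix},
\]
\[
\hat\Omega=\frac1T\sum_{i,t}\Gamma_{it}(\hat\sigma)\Gamma_{it}(\hat\sigma)',\qquad
\hat\Sigma=\frac1T\sum_{i,t}\Gamma_{it}(\hat\sigma)\hat\Xi\,\Gamma_{it}(\hat\sigma)'.
\]

Let $\vartheta=\theta$ if some closed class has $\gamma_C<0$, and let $\vartheta$
be the vector of slopes otherwise. Let $\hat V$ be the $\vartheta$-block of
$\hat\Omega^{-1}\hat\Sigma\hat\Omega^{-1}$. Thus the estimates and their standard
errors are computed in the same way in both cases.

If the entry $1$ of $\bz_{2it}$ is read as the square of the ground coordinate,
then $\Gamma_{it}(\sigma_0)$ is a bounded function $\Gamma_i$ of the direction of
$Y_{t-1}^{[0,i]}$. Regard $\R^{[D,i]}$ as a subspace of $\R^{[0,i]}$, and let
$J_{iD}$ be the $\vartheta$-block of $\int\Gamma_i\Gamma_i'\,d\nu_{iD}$. Define
\begin{equation}\label{eq:Omega}
\Omega=\sum_{i=1}^N\int_0^1J_{i,D_i(s)}\,ds .
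\end{equation}
This random matrix is block diagonal, with a mean block and a volatility block.
Let $\Sigma$ be obtained from it by multiplying the volatility block by
$(E\eta_{it}^4-1)/2$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:par} and \ref{as:eta}, $\Omega$ is bounded below by a
nonrandom positive definite matrix, and as $T\to\infty$,
\[
\bigl(\sqrt T(\hat\vartheta-\vartheta_0),\ \hat V\bigr)\to_d
\bigl(\Omega^{-1}S,\ \Omega^{-1}\Sigma\Omega^{-1}\bigr),
\]
where
\[
S\mid B\ \sim\ \N\Bigl(\sum_Cc_CB_C(1),\ \Sigma-\sum_Cc_Cc_C'\Bigr).
\]
The sums run over the leading classes $C\ne0$. The nonrandom vector $c_C$ is the
long-run covariance between the score and the standardized growth of $C$, given
in \eqref{eq:c}.
\end{theorem}

\begin{corollary}\label{cor:normal}
Under Assumptions \ref{as:par} and \ref{as:eta}, if every node has only one
driver, then $\Omega$ is nonrandom and
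$\sqrt T(\hat\vartheta-\vartheta_0)\to_d\N(0,\Omega^{-1}\Sigma\Omega^{-1})$. This
is the case for every $\theta_0$ if the network is undirected, or is strongly
connected, or has $N\le4$.
\end{corollary}

\subsection{Critical values}

For a fixed vector $\be\ne0$, the $t$-ratio is
$t_T(\be)=\sqrt T\,\be'(\hat\vartheta-\vartheta_0)/(\be'\hat V\be)^{1/2}$.
Section 4 shows that its limit need not be standard normal. There is nevertheless
a bound that does not depend on the network.

\begin{corollary}\label{cor:chi}
Let Assumptions \ref{as:par} and \ref{as:eta} hold. If $\be$ involves only mean
coefficients, then for every $x>0$,
\[
\limsup_{T\to\infty}P\{t_T(\be)^2\ge x\}\le P(\chi^2_{p+q+1}\ge x).
\]
If $\be$ involves only volatility coefficients, the same holds with
$\chi^2_{p+q+2}$.
\end{corollary}

For $p=q=1$, this gives two-sided 5\% critical values of $2.80$ for $\alpha,\beta$
and $3.09$ for $\phi,\psi$. They are asymptotically conservative at each fixed
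network and each $\theta_0$ allowed by Assumption \ref{as:par}.

\section{Counterexamples}

In this section $p=q=1$, the innovations are standard normal, and Assumption
\ref{as:par} holds.

\begin{example}[Two cliques with common followers]\label{ex}
Take two disjoint complete graphs, each on $n\ge2$ nodes. Add $k\ge1$ further
nodes, each of which follows the whole first clique and one fixed node of the
second. For $n=2$ and $k=1$ there are five nodes: $1$ and $2$ follow each other,
$3$ and $4$ follow each other, and $5$ follows $1$, $2$ and $3$. Let the true
parameter satisfy
\begin{equation}\label{eq:ray}
\alpha=\beta=0,\qquad\phi=(n-1)\psi,\qquad\omega>0,
\end{equation}
and put $\psi^*=\exp(-E\log\chi^2_n)$. Along \eqref{eq:ray}, the process has a
stationary distribution exactly when $\psi<\psi^*$. For $n=2$,
$\psi^*\approx0.8905$.
\end{example}

\subsection{An arcsine limit and a lower bound}

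\begin{theorem}\label{thm:arcsine}
In Example \ref{ex}, let $\psi>\psi^*$. Let $U$ have the arcsine density
$\pi^{-1}\{u(1-u)\}^{-1/2}$, and let $\xi$ be standard normal and independent of
$U$. There is a constant $e_n>\max\{1/n,\,1/(2\sqrt n)\}$, depending only on $n$,
such that the following statements hold with
\[
I(u)=\psi^{-1}\{2+k(1-u)/n+ke_nu\}.
\]

(i) $\sqrt T\hat\beta\to_d\xi/\sqrt{I(U)}$, and this law is not normal.

(ii) Let $\tilde\beta_T$ be any estimator, which may use the true values of all
the other parameters. For every bounded continuous nondecreasing loss function
$l$,
\[
\lim_{b\to\infty}\liminf_{T\to\infty}\sup_{|\beta|\le b/\sqrt T}
E_\beta\,l\bigl(\sqrt T|\tilde\beta_T-\beta|\bigr)\ \ge\
E\,l\bigl(|\xi|/\sqrt{I(U)}\bigr).
\]

(iii) For every true parameter in an open neighborhood in $\R^5$ of the given
one, the limit of $\sqrt T(\hat\beta-\beta_0)$ is a non-normal scale mixture of
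normal laws, with a scale that is a function of $U$.
\end{theorem}

\begin{remark}
The departure from normality is unbounded over this family. Take $k=n\to\infty$.
Since $ne_n\to\infty$, we have $\psi I(U)/(ne_n)\to U$. After rescaling, the law
in (i) therefore tends to that of $\xi/\sqrt U$, which has no first moment. By
Fatou's lemma, the ratio of the mean to the median of $|\xi|/\sqrt{I(U)}$ tends
to infinity.
\end{remark}

\subsection{Failure of the $t$-ratio on the boundary}

In the setting of Theorem \ref{thm:arcsine} the limit is mixed normal, so
$t$-ratios are still asymptotically standard normal. On the boundary, the
occupation time becomes dependent on the score of the cliques.

\begin{theorem}\label{thm:boundary}
In Example \ref{ex}, let $\psi=\psi^*$. The $t$-ratio for $\phi+\psi$ converges
in distribution to a law with strictly positive mean. The same limit holds along
a sequence of parameters that satisfy \eqref{eq:ray} with $\psi_T<\psi^*$ and
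$\psi_T\to\psi^*$.
\end{theorem}

Thus, for samples started from a fixed value, the normal approximation to the
$t$-ratio is not uniform over the stationarity region. This is so even with five
nodes, Gaussian innovations and volatility coefficients bounded away from zero.

\section{Discussion}

Under Assumptions \ref{as:par} and \ref{as:eta}, stationarity can be removed from
the consistency and the rate of the slope estimators in \citet{LW24}. It can be
removed from their asymptotic normality when each node has a single driver.
Example \ref{ex} shows that one node with two drivers can destroy normality. The
common-shareholder networks analyzed by Li and Wang are undirected, so they fall
under Corollary \ref{cor:normal}.

Three questions remain. First, our proofs use the linear representation
\eqref{eq:rc} and the restriction $p\le q$, and other innovation laws and orders
are not covered. Second, Theorem \ref{thm:boundary} gives the sign of the bias of
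the $t$-ratio but not its size, which may be small. It also does not treat
samples started from the stationary law. Finally, Corollary \ref{cor:chi} is
pointwise in the parameter, and we do not claim that its critical values are the
smallest possible.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

Assumptions \ref{as:par} and \ref{as:eta} hold throughout. The positive constants
$c,K,\delta$ may change from line to line and do not depend on $T$. We write
$h_{it}=h_{it}(\sigma_0)$ and $\Gamma_{it}=\Gamma_{it}(\sigma_0)$.

\subsection*{Proof of Proposition \ref{prop}}

Let $\bu$ be a unit vector in $\R^\U$. If its largest coordinate is the ground
coordinate, then $M_t^\U$ preserves that coordinate. Otherwise, by \eqref{eq:rc},
the largest coordinate enters $M_t^\U\bu$ multiplied by
$R_{it}\sqrt{\psi_r}\,g_{itir}$ for some $i$ and $r\le q$. Since also
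$E\|M_t\|^4<\infty$, we obtain
\begin{equation}\label{eq:onestep}
\sup_{\|\bu\|=1}P\bigl(\bigl|\log\|M_t^\U\bu\|\bigr|>x\bigr)\le Ke^{-\delta x}.
\end{equation}
Hence the direction chain is well defined and Feller, and
$\lambda(\bu)=E\log\|M_t^\U\bu\|$ is continuous.

Call a pair $(a,b)$ of coordinates \emph{linked} if $a$ is not the ground
coordinate and the class of $b$ is $\preceq$ the class of $a$. Put $n_0=N+q$.

\begin{lemma}\label{lem:ball}
For all real numbers $k_{ab}$ with $k^*=\max_{(a,b)\text{ linked}}|k_{ab}|>0$ and
all $\varepsilon>0$,
\[
P\Bigl(\Bigl|\sum_{a,b}k_{ab}\Pi(n_0,0)_{ab}\Bigr|\le\varepsilon k^*\Bigr)
\le K\varepsilon^\delta .
\]
\end{lemma}

\begin{proof}
The entries at unlinked pairs are constant. For a linked pair, the entry is a sum
over space--time paths from $b$ to $a$ of products of edge coefficients. By
\eqref{eq:rc}, the coefficient of an edge $e$ entering $(i,t)$ is a constant plus
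a positive multiple of $X_e=R_{it}g_e$, and each edge has its own $g_e$. So the
entry is a multi-affine polynomial $P_{ab}$ in the $X_e$, of degree at most $n_0$.
Every linked pair has a path. It reaches time $1$ by an own lag or from the
ground, crosses the network in at most $N-1$ steps of lag one, and then stays at
the final node.

The $P_{ab}$ are linearly independent modulo constants. To see this, choose among
the linked pairs with $k_{ab}\ne0$ one whose end time is latest, and take the
monomial $\prod X_e$ along one of its paths. Any path that contains all these
edges has the same start, and either is the same path or ends later. So this
monomial does not cancel.

By equivalence of norms, some nonconstant monomial of $\sum k_{ab}P_{ab}$ has a
coefficient of modulus at least $ck^*$. Multi-affine monomials in the $g_e$ are
orthonormal. Given the $R_{it}$, the sum in the lemma therefore has $L^2$ norm at
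least $ck^*\prod_{i\le N,\,t\le n_0}(R_{it}\wedge1)$. By \citet{CW01}, a nonzero
polynomial $f$ of degree at most $d$ in independent standard normal variables
satisfies $P(|f|\le\varepsilon\|f\|_2)\le Kd\varepsilon^{1/d}$. Apply this
conditionally, and integrate using the negative moment of $R$.
\end{proof}

\begin{lemma}\label{lem:class}
Let $C\ne0$. The direction chain on $C$ is uniformly ergodic, with invariant law
$\nu_C$, and
\begin{equation}\label{eq:norm}
\sup_{t\ge0,\ \|\bu\|=1}P\bigl(\log\|\Pi^C(t,0)\|-\log\|\Pi^C(t,0)\bu\|>x\bigr)
\le Ke^{-\delta x}.
\end{equation}
There is a continuous function $f_C$ such that
\[
\ell_t^C(\bu)=\log\|M_t^C\bu\|-\gamma_C+f_C\bigl(M_t^C\bu/\|M_t^C\bu\|\bigr)-f_C(\bu)
\]
satisfies $E\ell_t^C(\bu)=0$ and $E\{\ell_t^C(\bu)^+\wedge1\}^2\ge c$ for every
unit vector $\bu$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ball}, with probability at least $1/2$, uniformly in $\bu$, all
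coordinates of $\Pi^C(n_0,0)\bu$ have modulus in $[c,1/c]$. Starting from such a
state, every conditional variance in the next $q$ steps is at least $\psi_qc^2$.
The density of $\eta_{it}$ is bounded below on bounded sets. So the state after
these $q$ steps has a density that is uniformly bounded below on the unit ball.
This gives Doeblin's condition.

For $t<n_0$, \eqref{eq:norm} follows from \eqref{eq:onestep} and
$E\|M_t\|^4<\infty$. For $t\ge n_0$, condition on $\Pi^C(t,n_0)$. Apply Lemma
\ref{lem:ball} to the coordinate of $\Pi^C(t,n_0)\Pi^C(n_0,0)\bu$ that
corresponds to the largest row of $\Pi^C(t,n_0)$. It shows that
$\log\|\Pi^C(t,n_0)\|-\log\|\Pi^C(t,0)\bu\|$ has an exponential upper tail. So
does $\log\|\Pi^C(n_0,0)\|$, and \eqref{eq:norm} follows. In particular,
$\gamma_C=\int\lambda\,d\nu_C$.

Let $\mathcal P$ be the transition operator of the chain. The series
$f_C=\sum_{j\ge0}(\mathcal P^j\lambda-\gamma_C)$ converges uniformly and makes
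$\ell_t^C$ centered. Finally, some coordinate of $M_t^C\bu$ has the law of
$b+b'\eta_{it}$ with $b'\ge c$. Hence
$P(\|M^C_t\bu\|>x)\ge\frac12P(c|\eta_{it}|>x)>0$ for every $x$, which gives the
last assertion.
\end{proof}

For $C\ne0$, fix a unit vector $\bv_0^C$, and let $\bv_t^C$ be the direction of
$\Pi^C(t,0)\bv_0^C$. Put
\[
m_C(t)=\sum_{j=1}^t\ell^C_j(\bv^C_{j-1}),\qquad X_C(t)=\gamma_Ct+m_C(t).
\]
The $m_C$ are independent martingales whose increments have uniform conditional
exponential tails. The martingale functional central limit theorem gives
\begin{equation}\label{eq:fclt}
\bigl(T^{-1/2}m_C(\lfloor T\cdot\rfloor)\bigr)_{C\ne0}\to_d(\varsigma_CB_C)_{C\ne0},
\qquad\varsigma_C^2=\int E\ell^C_1(\bu)^2\,\nu_C(d\bu)>0.
\end{equation}
Here we have added independent Brownian motions for the classes that are not
leading. Moreover, $X_C(t)-X_C(s)=\log\|\Pi^C(t,s)\bv_s^C\|+O(1)$. By
\eqref{eq:onestep}, \eqref{eq:norm} and a union bound, with probability
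$1-O(T^{-2})$,
\begin{equation}\label{eq:good}
\begin{gathered}
\max_{0\le s\le t\le T}\bigl|\log\|\Pi^C(t,s)\|-X_C(t)+X_C(s)\bigr|\le K\log T,\\
\max_{t\le T}\bigl\{\log\|M_t\|+|X_C(t)-X_C(t-1)|\bigr\}\le K\log T.
\end{gathered}
\end{equation}
Expand the block triangular product $M_T^\U\cdots M_1^\U$ according to the times
at which the class changes. There are polynomially many terms, so \eqref{eq:good}
recovers the familiar fact that the top Lyapunov exponent of $M_t^\U$ is
$\max_{C\subset\U}\gamma_C$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Part (i) follows from \eqref{eq:fclt} and \eqref{eq:good}.

(ii) The class $D$ is the only class in $[D,i]$ with the largest exponent. Start
the linear system on $[D,i]$ at a vector with $\bu^D\ne0$. Its growth rate is
$\gamma_D$. By the Feller property, any limit point $\nu$ of the mean occupation
measures of its direction is invariant, and it satisfies
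\begin{equation}\label{eq:char}
\int\lambda\,d\nu=\gamma_D .
\end{equation}
The sets $\{\bu^D=0\}$ and $\{\bu^D\ne0\}$ are both invariant. Every invariant law
has $\int\lambda\,d\nu\le\gamma_D$, and the inequality is strict for a law carried
by the first set. So an invariant law that satisfies \eqref{eq:char} is carried by
$\{\bu^D\ne0\}$.

From any point of this set, Lemma \ref{lem:ball} shows that all coordinates are
almost surely nonzero after $n_0$ steps. After $q$ more steps, the coordinates
other than the ground have an everywhere positive joint density. Thus every
invariant law on $\{\bu^D\ne0\}$ is equivalent to the uniform law. Distinct
ergodic laws are singular, so there is only one. We have also shown that
$\nu_{iD}$ is the only invariant law on $[D,i]$ that satisfies \eqref{eq:char}.

(iii) We may assume $C\not\preceq D$. Then $C\ne0$, and $Z_D$ does not involve
$B_C$. If the maximum over classes in \eqref{eq:Z} is empty, the claim is clear.
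Otherwise let $Z^*$ be the maximum of $Z_{C'}$ over $C'\prec C$ with
$\gamma_{C'}=\gamma_C$. This process does not involve $B_C$ either, and
\[
Z_C(s)=\max_{r\le s}\{Z^*(r)+\varsigma_CB_C(s)-\varsigma_CB_C(r)\}.
\]
Iterating \eqref{eq:Z} writes $Z^*(s)$ as a maximum, over chains of classes, of
sums of Brownian increments over consecutive intervals. Cutting these sums at time
$r$ gives
\[
Z^*(s)-Z^*(r)\le\sum_{0\ne C'\prec C}\varsigma_{C'}\operatorname{osc}_{[r,s]}B_{C'}.
\]
By scaling, the probability that $\varsigma_C\{B_C(s)-B_C(r)\}$ exceeds the right
side is positive and does not depend on $r$. By Blumenthal's zero--one law for the
motions reversed at $s$, this almost surely happens for some $r<s$. Hence
$Z_C(s)>Z^*(s)$ almost surely.

Now condition on the other Brownian motions and on the bridge $B_C(r)-rB_C(1)$. As
a function of $B_C(1)$, the value $Z_C(s)$ is nondecreasing, and it is strictly
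increasing wherever it exceeds $Z^*(s)$. So at most one value of $B_C(1)$ gives
$Z_C(s)=Z_D(s)>Z^*(s)$. That value has probability zero.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

We find the sizes of the classes first, then the limits of the information and
the score, and then bound the effect of the intercept. The theorem is proved
after these four lemmas. Put $Q_0=0$ and
\[
Q_C(t)=\max_{D\prec C}\max_{0\le s\le t}\{Q_D(s)+X_C(t)-X_C(s)\}.
\]
For a class that is not leading, define
$Z_C=\max\{Z_D:D\preceq C,\ \gamma_D=\bar\gamma_C\}$. By \eqref{eq:Z}, this
identity holds for leading classes too.

\begin{lemma}\label{lem:size}
With probability $1-O(T^{-2})$, for all $C$ and all $n_0\le t\le T$,
\begin{equation}\label{eq:size}
\bigl|\log\|Y_t^C\|-Q_C(t)\bigr|\le K\log T.
\end{equation}
Jointly with \eqref{eq:fclt}, the processes
$T^{-1/2}\{Q_C(\lfloor Ts\rfloor)-\bar\gamma_CTs\}$ converge in distribution to
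$Z_C(s)$ in the uniform norm on $[0,1]$.
\end{lemma}

\begin{proof}
We use induction along $\prec$, the ground being trivial. The upper bound in
\eqref{eq:size} holds for all $0\le t\le T$, by \eqref{eq:good} and the identity
\[
Y_t^C=\Pi^C(t,0)Y_0^C+\sum_{s=1}^t\Pi^C(t,s)\sum_{D\prec C}M_s^{CD}Y^D_{s-1},
\]
where $M_s^{CD}$ is the $(C,D)$ block of $M_s$.

For the lower bound, let $D\prec C$ and $s+n_0\le t$. Write
$Y_t=\Pi(t,s+n_0)\Pi(s+n_0,s)Y_s$ and condition on the two outer factors. Let
$(a',a)$ locate the largest entry of $\Pi^C(t,s+n_0)$, and let $b$ locate the
largest coordinate of $Y_s^D$. The pair $(a,b)$ is linked. Lemma \ref{lem:ball},
applied to coordinate $a'$ of $Y_t$, gives
\[
\|Y_t^C\|\ge T^{-K}\|\Pi^C(t,s+n_0)\|\,\|Y_s^D\|
\]
outside an event of probability $O(T^{-4})$. Take a union bound over $s$ and $t$.
On \eqref{eq:good}, the increments of all $X_C$ and $Q_D$ are $O(\log T)$. For
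$t\ge2n_0$ we may therefore restrict the maximum defining $Q_C(t)$ to
$n_0\le s\le t-n_0$ at a cost of $O(\log T)$, and the lower bound follows by
induction. For $n_0\le t<2n_0$, take $D=0$ and $s=0$.

For the second assertion, realize \eqref{eq:fclt} as almost sure uniform
convergence. After subtracting $\bar\gamma_Ct$, the expression maximized in
$Q_C(t)$ is
\[
-(\bar\gamma_C-\bar\gamma_D)s-(\bar\gamma_C-\gamma_C)(t-s)
+\{Q_D(s)-\bar\gamma_Ds\}+m_C(t)-m_C(s).
\]
By induction, the last three terms are $O(\sqrt T)$ and are asymptotically
equicontinuous on that scale. Some choice of $(D,s)$ makes the first two terms
vanish. So a maximizer has $s=O(\sqrt T)$ if $\bar\gamma_D<\bar\gamma_C$, and
$t-s=O(\sqrt T)$ if $C$ is not leading. For leading $C$, the classes with
$\bar\gamma_D<\gamma_C$ thus contribute $\varsigma_CB_C$ in the limit, and the
others contribute the second term of \eqref{eq:Z}. For the remaining $C$, the
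limit is the maximum of $Z_D$ over $D\prec C$ with $\bar\gamma_D=\bar\gamma_C$,
which is $Z_C$.
\end{proof}

The score increment of node $i$ is
$\Gamma_{it}(\eta_{it},(\eta_{it}^2-1)/\sqrt2)'$. Let $\zeta_{it}$ be its
$\vartheta$-part, and put $S_T=\sum_{i,t}\zeta_{it}$. Let $\bu_t^i$ be the
direction of $Y_t^{[0,i]}$. By \eqref{eq:rc},
$\zeta_{it}=\zeta_{it}(\bu^i_{t-1})$, where the random function
$\zeta_{it}(\cdot)$ uses only the variables attached to $(i,t)$. This function is
bounded in $L^2$, and it is $L^2$-continuous at every direction where the
conditional variance of node $i$ is positive. For leading $C\ne0$, define
\begin{equation}\label{eq:c}
b_C(\bu,\bv)=\sum_{i\in C}E\{\zeta_{i1}(\bu)\ell_1^C(\bv)\},\qquad
c_C=\varsigma_C^{-1}\int b_C(\bu,\bu)\,\nu_C(d\bu).
\end{equation}
Let $\Omega_T$ be the $\vartheta$-block of
$T^{-1}\sum_{i,t}\Gamma_{it}\Gamma_{it}'$, and let $\langle\cdot,\cdot\rangle$
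denote predictable covariation.

\begin{lemma}\label{lem:info}
Jointly with \eqref{eq:fclt}, $\Omega_T\to_d\Omega$. For leading $C\neq0$ and
$s\in[0,1]$,
$T^{-1}\langle S,m_C\rangle_{\lfloor Ts\rfloor}\to_ps\,\varsigma_Cc_C$. The matrix
$\Omega$ is bounded below by a nonrandom positive definite matrix.
\end{lemma}

\begin{proof}
Consider the random measures
$\Lambda_T^i=T^{-1}\sum_{0\le t<T}\delta_{(t/T,\bu^i_t)}$. They live on a compact
space. Along a subsequence, they therefore converge jointly with the processes in
Lemma \ref{lem:size} to limits $ds\,\Lambda^i_s(d\bu)$. Almost surely, for almost
every $s$, the limit has the following three properties.

First, $\Lambda^i_s$ is invariant. Indeed, for continuous $f$, the sum
$\sum_{t<Ts}(\mathcal Pf-f)(\bu^i_t)$ is a martingale with bounded increments plus
$O(1)$, and $\mathcal Pf$ is continuous.

Second, $\int\lambda\,d\Lambda^i_s=\bar\gamma_{C(i)}$. Indeed,
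$\sum_{t<Ts}\lambda(\bu_t^i)$ differs from
$\log\|Y_{\lfloor Ts\rfloor}^{[0,i]}\|$ by $O_p(\sqrt T)$, and Lemma
\ref{lem:size} applies.

Third, $\Lambda^i_s$ is carried by $\R^{[D,i]}$, where $D=D_i(s)$. Indeed, let
$C\preceq C(i)$ with $D\not\preceq C$. By Proposition \ref{prop}(iii), either
$\bar\gamma_C<\gamma_D$ or $Z_C(s)<Z_D(s)$. By Lemma \ref{lem:size} and
continuity, $\|Y_t^C\|/\|Y_t^D\|$ tends to zero uniformly for $t/T$ near $s$.

The characterization \eqref{eq:char} now gives $\Lambda_s^i=\nu_{i,D_i(s)}$. This
limit is a function of $B$, so the whole sequence converges. The function
$\Gamma_i\Gamma_i'$ is bounded, and it is continuous $\nu_{iD}$-almost everywhere
by Proposition \ref{prop}(ii). Hence $\Omega_T\to_d\Omega$.

Next let $C\ne0$ be leading and $i\in C$. Its only driver is $C$, and
$\nu_{iC}=\nu_C$. Different nodes use independent variables, so
$\langle S,m_C\rangle_t=\sum_{j<t}b_C(\bu_j^i,\bv_j^C)$. Apply the same argument
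to the Feller chain $(\bu_t^i,\bv_t^C)$. Its limiting occupation measure at almost
every $s$ is an invariant law $\pi$ with first marginal $\nu_C$. Run the pair
chain $(\bu_t,\bv_t)$ from any such $\pi$. By orthogonality of martingale
increments and \eqref{eq:norm}, for every $t$,
\[
t\int E\{\ell^C_1(\bu)-\ell^C_1(\bv)\}^2\,d\pi
=E\Bigl\{\log\frac{\|\Pi^C(t,0)\bu_0\|}{\|\Pi^C(t,0)\bv_0\|}+O(1)\Bigr\}^2\le K.
\]
So the integral vanishes, and $b_C(\bu,\bv)=b_C(\bu,\bu)$ for $\pi$-almost every
pair. Therefore $\int b_C\,d\pi=\varsigma_Cc_C$. Since $b_C$ is bounded and
$\pi$-almost everywhere continuous, the second assertion follows.

Finally, take $i$ in a closed class $C$, with $\gamma_C<0$ if such a class exists.
Its only driver $D$ is the ground if $\gamma_C<0$, and is $C$ otherwise. On
$\R^{[D,i]}$, the components of $\bz_{1it}$ are nonzero linear forms in disjoint
sets of coordinates. The components of $\bz_{2it}$ that belong to $\vartheta$ are
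nonzero quadratic forms in disjoint sets of coordinates. As $\nu_{iD}$ is
equivalent to the uniform law, $J_{iD}$ is positive definite, and
$\Omega\ge J_{iD}$.
\end{proof}

\begin{lemma}\label{lem:score}
$(T^{-1/2}S_T,\Omega_T)\to_d(S,\Omega)$.
\end{lemma}

\begin{proof}
Sums over $C$ run over the leading classes $C\ne0$. Put
$S_t^\perp=S_t-\sum_Cc_Cm_C(t)/\varsigma_C$. By Lemma \ref{lem:info} and
$E\eta_{it}^3=0$, the matrix $T^{-1}\langle S^\perp\rangle_T$ converges, jointly
with \eqref{eq:fclt}, to $\Sigma^\perp=\Sigma-\sum_Cc_Cc_C'$. Also
$T^{-1}\langle S^\perp,m_C\rangle_{\lfloor Ts\rfloor}\to_p0$.

Fix a vector $\bm a$ and step functions $k_C$, and set
\[
\epsilon_t=T^{-1/2}\Bigl[\bm a'(S_t^\perp-S^\perp_{t-1})
+\sum_Ck_C(t/T)\{m_C(t)-m_C(t-1)\}/\varsigma_C\Bigr].
\]
The conditional laws of the $T\epsilon_t^2$ are uniformly integrable. Hence
\[
\prod_{t\le T}E(e^{\mathrm i\epsilon_t}\mid\F_{t-1})
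=\exp\Bigl\{-\tfrac12\sum_{t\le T}E(\epsilon_t^2\mid\F_{t-1})+o(1)\Bigr\}
\]
uniformly, and the exponent is bounded. The ratio of
$\exp(\mathrm i\sum_t\epsilon_t)$ to this product has mean one. So every joint
subsequential limit $S^\perp$ of $T^{-1/2}S_T^\perp$ satisfies
\[
E\Bigl[\bigl\{e^{\mathrm i\bm a'S^\perp+\bm a'\Sigma^\perp\bm a/2}-1\bigr\}
\exp\Bigl(\mathrm i\sum_C\int_0^1k_C\,dB_C\Bigr)\Bigr]=0.
\]
The step functions are arbitrary, and $\Sigma^\perp$ is a function of $B$. It
follows that $S^\perp\mid B\sim\N(0,\Sigma^\perp)$.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $k_T=\#\{(i,t):t\le T,\ h_{it}\le T\}$. If every closed class has
$\gamma_C\ge0$, then $Ek_T=O(T^{3/5})$.
\end{lemma}

\begin{proof}
Fix $i$ and a closed class $C\preceq C(i)$. By Lemma \ref{lem:ball}, with
probability $1-O(T^{-2})$,
$h_{i,t+1}\ge\psi_1y_{it}^2\ge T^{-K}\|Y^C_{t-n_0}\|^2$ for all $n_0\le t\le T$.
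Since $\gamma_C\ge0$, we have
$Q_C(t)\ge\bar m_t:=m_C(t)-\min_{s\le t}m_C(s)$. By \eqref{eq:size}, it suffices
to bound $\sum_{t<T}P(\bar m_t\le L)$ for $L=K\log T\ge1$.

Let $f$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has
$f''=1_{(0,2L)}$. Writing $\ell=m_C(t+1)-m_C(t)$, we have
$\bar m_{t+1}=(\bar m_t+\ell)^+$ and
\[
f(\bar m_{t+1})\ge f(\bar m_t)+f'(\bar m_t)\ell
+\tfrac12(\ell^+\wedge1)^2\,1\{\bar m_t\le L\}.
\]
Lemma \ref{lem:class} and Doob's inequality now give
\[
c\sum_{t<T}P(\bar m_t\le L)\le Ef(\bar m_T)\le2LE\bar m_T=O(\sqrt T\log T).
\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $d_1=(\mu-\mu_0)'\bz_{1it}/\sqrt{h_{it}}$ and
$d_2=(\sigma-\sigma_0)'\bz_{2it}/h_{it}$, suppressing the indices $(i,t)$. On
$\Theta$ we have $|d_1|\le K$ and $c\le1+d_2\le K$. Direct calculation gives
$F_T(\theta)-F_T(\theta_0)=G_T(\theta)-H_T(\theta)$, where
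\begin{align*}
G_T&=\sum_{i,t}\frac{2\eta_{it}d_1+(\eta_{it}^2-1)d_2}{2(1+d_2)},\\
H_T&=\frac12\sum_{i,t}\Bigl\{\log(1+d_2)+\frac{1+d_1^2}{1+d_2}-1\Bigr\}
\ \ge\ c\sum_{i,t}(d_1^2+d_2^2).
\end{align*}
Differentiating $H_T$ gives
\begin{equation}\label{eq:dH}
\partial_\theta H_T=\sum_{i,t}\Gamma_{it}\Gamma_{it}'(\theta-\theta_0)
+O\Bigl\{\sum_{i,t}(d_1^2+d_2^2)\Bigr\}.
\end{equation}
Every $\theta$-derivative of $G_T$ is a martingale with second moment $O(T)$,
uniformly on $\Theta$. By Sobolev's inequality, the first and second derivatives
are $O_p(\sqrt T)$ in the supremum norm. Below, $d_1$ and $d_2$ are evaluated at
$\hat\theta$, and $\Delta=\hat\vartheta-\vartheta_0$. We show that
\begin{equation}\label{eq:lin}
T\Omega_T\Delta=S_T+o_p(\sqrt T).
\end{equation}

Suppose first that $\vartheta=\theta$. The inequality
$H_T(\hat\theta)\le G_T(\hat\theta)$ and Lemma \ref{lem:info} give
$T\|\Delta\|^2\le O_p(\sqrt T)\|\Delta\|$. So $\Delta=O_p(T^{-1/2})$, and the
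first-order condition and \eqref{eq:dH} give \eqref{eq:lin}.

Otherwise Lemma \ref{lem:omega} applies, and
$E\sum_{i,t}h_{it}^{-2}=O(T^{3/5})$. The martingales $G_T(\vartheta_0,\omega)$ and
$\partial_\vartheta G_T(\vartheta_0,\omega)-S_T$ vanish at $\omega=\omega_0$, and
their $\omega$-derivatives have coefficients of order $h_{it}^{-1}$. So both are
$O_p(T^{3/10})$ uniformly in $\omega$. Put
$\mathcal E_T=(\hat\omega-\omega_0)^2\sum_{i,t}h_{it}^{-2}$. Splitting according
to whether $h_{it}\le T$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:cross}
\sum_{i,t}h_{it}^{-1}\le\Bigl(k_T\sum_{i,t}h_{it}^{-2}\Bigr)^{1/2}+N.
\end{equation}
The cross term between $\Delta$ and $\hat\omega-\omega_0$ in $\sum d_2^2$ is
therefore at most $K\|\Delta\|\{(k_T\mathcal E_T)^{1/2}+1\}$ in modulus. Since
$k_T=o_p(T)$, with probability tending to one,
\[
c(T\|\Delta\|^2+\mathcal E_T)-K\le H_T(\hat\theta)\le G_T(\hat\theta)
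\le O_p(\sqrt T)\|\Delta\|+O_p(T^{3/10}).
\]
It follows that $T\|\Delta\|^2$, $\mathcal E_T$ and $\sum(d_1^2+d_2^2)$ are all
$O_p(T^{3/10})$. By \eqref{eq:cross},
$|\hat\omega-\omega_0|\sum h_{it}^{-1}=O_p(T^{9/20})$. Thus
\[
\partial_\vartheta G_T(\hat\theta)=S_T+o_p(\sqrt T),\qquad
\partial_\vartheta H_T(\hat\theta)=T\Omega_T\Delta+o_p(\sqrt T).
\]
The first-order condition in $\vartheta$ holds with probability tending to one,
because $\Theta$ is a rectangle and $\Delta\to_p0$. This proves \eqref{eq:lin}.

It remains to treat $\hat V$. In both cases $T^{-1}\sum(d_1^2+d_2^2)\to_p0$. We
have $\Gamma_{it}(\hat\sigma)-\Gamma_{it}=O(|d_2|)$. The third and fourth powers
of the residual $(\eta_{it}-d_1)/\sqrt{1+d_2}$ differ from those of $\eta_{it}$ by
at most $K(1+\eta_{it}^4)(|d_1|+|d_2|)$. So $\hat\Xi$ is consistent, and the
$\vartheta$-blocks of $\hat\Omega$ and $\hat\Sigma$ converge to $\Omega$ and
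$\Sigma$ jointly with the score.

In the second case, multiply the $\omega$-row and $\omega$-column of both matrices
by $(T/\sum h_{it}^{-2})^{1/2}$. This leaves $\hat V$ unchanged. The new
$(\omega,\omega)$ entry of $\hat\Omega$ lies in $[c,K]$. The other entries of that
row tend to zero, by \eqref{eq:cross} and $\sum h_{it}^{-2}\ge h_{11}^{-2}$. The
new $\hat\Sigma$ is bounded in probability. So the $\omega$-row has no effect on
the limit of $\hat V$. The theorem now follows from \eqref{eq:lin} and Lemma
\ref{lem:score}.
\end{proof}

\subsection*{Proofs of Corollaries \ref{cor:normal} and \ref{cor:chi}}

If every node has one driver, then $\Omega$ and $\Sigma$ are nonrandom, and
$S\sim\N(0,\Sigma)$. Suppose that $i$ has two drivers $D$ and $D'$. They are
incomparable, so neither is the ground and neither contains $i$. This cannot
happen in an undirected or strongly connected network, where every class other
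than the ground is closed. If $D$ and $D'$ are both closed, then $N\ge2+2+1$. If
$D$ is not closed, there is a closed class $C\prec D$. It differs from $D'$ and
does not contain $i$, so $N\ge2+1+1+1$. This proves Corollary \ref{cor:normal}.

For Corollary \ref{cor:chi}, write $S=S^\parallel+S^\perp$ with
$S^\parallel=\sum_Cc_CB_C(1)$, and put $\Sigma^\parallel=\sum_Cc_Cc_C'$ and
$\bm a=\Omega^{-1}\be$. By the Cauchy--Schwarz inequality, the limit of
$t_T(\be)^2$ satisfies
\[
\frac{(\bm a'S)^2}{\bm a'\Sigma\bm a}\le
\frac{(\bm a'S^\parallel)^2}{\bm a'\Sigma^\parallel\bm a}
+\frac{(\bm a'S^\perp)^2}{\bm a'\Sigma^\perp\bm a},
\]
with $0/0=0$. The vector $\bm a$ lies in the same block as $\be$. The supremum of
the first term over that block is a function of $B$, and it is chi-squared with
degrees of freedom at most the dimension of the block. Given $B$, the second term
is $\chi_1^2$ or zero. The two blocks have dimensions $p+q$ and at most $p+q+1$,
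and the portmanteau theorem finishes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:arcsine}}

Label the cliques $1$ and $2$. Under \eqref{eq:ray}, the block $M_t^C$ of a clique
is $\sqrt\psi$ times a matrix of independent standard normal variables. Hence
$\nu_C$ is uniform and $\gamma_C=\frac12(\log\psi+E\log\chi_n^2)$. Also
$\ell^C_t=\frac12(\log\chi^2-E\log\chi^2)$, where
$\chi^2=\eta_1^2+\dots+\eta_n^2$ is formed from the innovations of the clique.
Each follower is a class by itself, with the smaller exponent
$\frac12(\log\psi+E\log\chi_1^2)$.

So all these exponents are negative when $\psi<\psi^*$. When $\psi\ge\psi^*$,
Lemma \ref{lem:size} shows that $\|\by_t\|\to_p\infty$ from every initial value,
and there is no stationary distribution. In that case the drivers of each follower
are the two cliques. Put
\[
U=\int_0^11\{Z_2(s)>Z_1(s)\}\,ds .
\]

We compute $J_{iD}$ for $\psi\ge\psi^*$. The law $\nu_{iD}$ is invariant under a
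sign change of any one coordinate, so the mean block is diagonal. Let $\rho$ be
the value of $\psi x_{i,t-1}/h_{it}$ under $\nu_{iD}$. Then the $(\beta,\beta)$
entry is $E\rho/\psi$, and the $(\phi,\psi)$ block is
\begin{equation}\label{eq:b}
\tfrac12E\bm b\bm b',\qquad\bm b=\bigl((1-\rho)/\phi,\ \rho/\psi\bigr)'.
\end{equation}
For a node in a clique, $E\rho=1/n$.

For a follower, consider the linear system on $[D,i]$. Let $r$ be $(n+1)/(n-1)$
times the ratio of the conditional variance of the follower to that of the clique.
With $\eta$ denoting the innovation of the follower, one step gives
\[
r^+=\frac{\chi_D^2+r\eta^2}{\chi^2},\qquad
\rho=\frac{r\eta^2}{\chi_D^2+r\eta^2}.
\]
Here $r^+$ is the next value of $r$, and $\chi_D^2$ equals $\chi^2$ for the first
clique and $\eta_1^2$ for the second. The variables $r,\eta,\eta_1,\dots,\eta_n$
are independent. Since $E(\eta^2/\chi^2)^\delta<1$ for small $\delta$, this affine
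recursion has a unique stationary law, with $Er^\delta<\infty$. As
$r^+\ge\eta_1^2/\chi^2$, we also have $E|\log r|<\infty$.

For the first clique, the stationary law follows from the beta--gamma algebra, as
in \citet{CL91}. If $1/r\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$, then
$\chi^2/r\sim\chi^2_{n-1}$. So $\rho\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$, and
$1/r^+=1-\rho$ has the law of $1/r$. Hence $E\rho=1/n$.

For the second clique, define $e_n=E\rho$. Since $\eta_1/\eta$ is standard Cauchy,
\[
E(\rho\mid r)=\frac{\sqrt r}{1+\sqrt r},\qquad
E(\log\rho\mid r)=2\log\frac{\sqrt r}{1+\sqrt r}.
\]
On the other hand $\rho=r\eta^2/(r^+\chi^2)$, so stationarity gives
$E\log\rho=E\log\chi_1^2-E\log\chi_n^2$. The variable $r$ is not constant, and
Jensen's inequality yields
\[
e_n>\exp\bigl\{\tfrac12(E\log\chi_1^2-E\log\chi_n^2)\bigr\}.
\]
The right side equals $1/2$ for $n=2$ and $\exp(-1)$ for $n=3$. For every $n$ it
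exceeds $1/(2\sqrt n)$, because $E\log\chi_1^2>-\log4$ and $E\log\chi_n^2<\log n$.
Thus $e_n>\max\{1/n,1/(2\sqrt n)\}$. Summing over the nodes gives
$\Omega_{\beta\beta}=I(U)$.

(i) For $\psi>\psi^*$ we have $Z_j=\varsigma B_j$, with the same $\varsigma$ for
both cliques. By L\'evy's theorem, $U$ has the arcsine law. It is a function of
$B_1-B_2$, so it is independent of $B_1+B_2$. The cliques also have the same
vector $c_C$. Theorem \ref{thm:main} therefore gives
\begin{equation}\label{eq:mixed}
S\mid U\sim\N(0,\Omega),
\end{equation}
and $\sqrt T\hat\beta\to_d\xi/\sqrt{I(U)}$. Since $I$ is not constant, this law
has kurtosis greater than $3$.

(ii) Keep the other parameters fixed. The log-likelihood ratio of
$\beta=x/\sqrt T$ against $\beta=0$ is exactly
$xT^{-1/2}S_{T,\beta}-\frac12x^2\Omega_{T,\beta\beta}$. By Lemma \ref{lem:score}
and \eqref{eq:mixed},
\[
(T^{-1/2}S_{T,\beta},\ \Omega_{T,\beta\beta})\to_d(I(U)^{1/2}\xi,\ I(U)).
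\]
This is local asymptotic mixed normality with positive random information $I(U)$.
For such a family, the local asymptotic minimax risk of any estimator under a
bounded, continuous, symmetric bowl-shaped loss is at least the expected loss at
$I(U)^{-1/2}\xi$; see \citet{Jeg82} and \citet[Chapter 6]{LY00}. This is (ii).

(iii) The transition operators and $\lambda$ are jointly continuous in $\theta$
and $\bu$. Hence a weak limit of invariant laws is invariant at the limiting
parameter. Uniqueness of $\nu_C$ makes $\gamma_C$ continuous in $\theta$, so the
drivers are unchanged near the given parameter. The characterization
\eqref{eq:char} then makes $\nu_{iD}$ and $J_{iD}$ continuous there.

At every parameter the two cliques have the same $\gamma_C$, $\varsigma_C$ and
$c_C$. So in a neighborhood of the given parameter, $U$ is still arcsine and
\eqref{eq:mixed} still holds. By continuity, $(\Omega^{-1})_{\beta\beta}$ still
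takes different values at $U=0$ and $U=1$. The kurtosis of the limit again exceeds
$3$. \qed

\subsection*{Proof of Theorem \ref{thm:boundary}}

The proof rests on a correlation inequality. The monotonicity step in it is a
special case of the comparison theory for reflected processes in \citet{KW96}, and
we include the short argument.

\begin{lemma}\label{lem:corr}
Let $B_1,B_2$ be independent standard Brownian motions, let
$Z_j(s)=B_j(s)-\min_{r\le s}B_j(r)$, and let $U=\int_0^11\{Z_2(s)>Z_1(s)\}\,ds$.
If $G$ is continuous and strictly convex on $[0,1]$, then
\[
E[\{B_1(1)+B_2(1)\}G(U)]>0.
\]
\end{lemma}

\begin{proof}
Put $B_+=B_1+B_2$ and $B_-=\int\operatorname{sgn}(Z_1-Z_2)\,d(B_1-B_2)$. These are
independent Brownian motions with variance parameter $2$. Let
$L=Z_1+Z_2-B_+$, and let $L^0$ be the local time of $Z_1-Z_2$ at zero. The pair
$(Z_1,Z_2)$ does not return to the origin, since planar Brownian motion does not.
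Tanaka's formula gives
\[
|Z_1-Z_2|=B_--L+L^0,\qquad Z_1\wedge Z_2=\tfrac12(B_+-B_--L^0)+L.
\]
Write $f^*(s)=\max_{r\le s}f(r)$. Skorokhod's lemma, applied to each equation,
gives
\begin{equation}\label{eq:fix}
L=\tfrac12\{(L-B_-)^*+B_--B_+\}^*,\qquad |Z_1-Z_2|=(L-B_-)^*-(L-B_-).
\end{equation}
The first equation is a fixed point equation for a contraction in the uniform
norm. So $|Z_1-Z_2|$ is a function of $(B_+,B_-)$.

If $f$ and $\tilde f$ vanish at $0$ and $f-\tilde f$ is nondecreasing, then
$f^*-f\le\tilde f^*-\tilde f$, and $f^*-\tilde f^*$ is nondecreasing. Now add a
positive linear drift to $B_+$, and let $\tilde L$ be the new fixed point.
Iterating \eqref{eq:fix} from zero shows that $L-\tilde L$ is nondecreasing. Hence
the drift can only increase $|Z_1-Z_2|$ pointwise, and can only enlarge and merge
its excursion intervals.

Given $(B_+,B_-)$, the signs of $Z_1-Z_2$ on these intervals are independent and
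fair. To see this, interchange the increments of $B_1$ and $B_2$ after the first
meeting of $Z_1$ and $Z_2$ that follows a given rational time. This preserves the
law and leaves $(B_+,B_-)$ unchanged. Such interchanges generate all sign changes
of any finite set of excursions. Thus, with $l_j$ the lengths of the excursion
intervals within $[0,1]$ and with independent fair signs $\epsilon_j$,
\[
\Phi:=E\{G(U)\mid B_+,B_-\}
=E_\epsilon\,G\Bigl(\tfrac12+\tfrac12\sum_j\epsilon_jl_j\Bigr).
\]
A centered variable with values in $[-l,l]$ is dominated by $\epsilon l$ in the
convex order, and this order is preserved by independent sums. So enlarging and
merging intervals cannot decrease $\Phi$.

Condition on $B_-$ and on the bridge $B_+(s)-sB_+(1)$, which are independent of
$B_+(1)$. We have shown that $\Phi$ is then nondecreasing in $B_+(1)$. Therefore
$E\{B_+(1)\Phi\}\ge0$, and equality forces $\Phi$ to be independent of $B_+(1)$.

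Suppose that equality holds. Give both $B_1$ and $B_2$ the drift $-x$. The
Cameron--Martin density is a function of $B_+(1)$. So $EG(U)$ does not depend on
$x$, and the signs remain conditionally independent and fair. As $x\to\infty$, each
$Z_j$ has a zero in any fixed interval with probability tending to one, and hence
so does $Z_1-Z_2$. Thus $\max_jl_j\to_p0$ and $U\to_p1/2$. It follows that
$EG(U)=G(1/2)$ at $x=0$. But there $U$ has mean $1/2$ and positive variance, which
contradicts strict convexity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:boundary}}]
At $\psi=\psi^*$ the cliques have the same exponent as the ground. By
\eqref{eq:Z}, $Z_1$ and $Z_2$ are, up to the common factor $\varsigma$, the
processes in Lemma \ref{lem:corr}. Let $\be=(1,1)'$, and let $\Omega_\sigma(U)$ be
the $(\phi,\psi)$ block of $\Omega$.

Within a clique the values of $\rho$ sum to one, so the vectors $\bm b$ in
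\eqref{eq:b} sum to $\be/\psi$. Also
$\operatorname{Cov}(\eta_i^2,\frac12\log\chi^2)=1/n$. By \eqref{eq:c}, the
volatility part of $c_C$ is therefore $\be/(2n\psi\varsigma)$. By Theorem
\ref{thm:main}, the $t$-ratio for $\phi+\psi$ converges to a variable $t_\infty$
with
\[
Et_\infty=\frac{E[\{B_1(1)+B_2(1)\}G(U)]}{2n\psi\varsigma},\qquad
G(u)=\{\be'\Omega_\sigma(u)^{-1}\be\}^{1/2}.
\]

We check that $G$ is strictly convex. We have
$G(u)^{-2}=\min\{\bm a'\Omega_\sigma(u)\bm a:\be'\bm a=1\}$. Each such $\bm a$ has
the form $(\phi,\psi)'/(n\psi)+x(-1,1)'$, and then
$\bm a'\bm b=1/(n\psi)+x(n\rho-1)/\phi$. The mean of $n\rho-1$ is zero, except for
a follower driven by the second clique. Minimizing over $x$ gives
\[
G(u)^{-2}=\frac1{2n^2\psi^2}\Bigl\{N-k^2(ne_n-1)^2\frac{u^2}{w(u)}\Bigr\}.
\]
Here $w(u)$ is the sum of $E(n\rho-1)^2$ over the nodes, with weights $1-u$ and
$u$ on the two drivers of each follower. It is positive and affine in $u$. So the
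second derivative of $u^2/w(u)$ is $2w(0)^2/w(u)^3>0$. Since $ne_n>1$, the
function $G^{-2}$ is strictly concave. It is also positive, so $G$ is strictly
convex. Lemma \ref{lem:corr} gives $Et_\infty>0$.

For each fixed $T$, Scheff\'e's lemma shows that the law of the sample is
continuous in $\theta$ in total variation. Choose $\psi_T\in(\psi^*-T^{-1},\psi^*)$
so close to $\psi^*$ that the total variation distance between the two laws is at
most $T^{-1}$. Centering the $t$-ratio at $n\psi_T$ in place of $n\psi^*$ changes
it by $o_p(1)$. So it has the same limit $t_\infty$ along this sequence.
\end{proof}

\end{document}
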